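# A Short Proof of the Harmonic Threshold for Max Sum Incremental Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartline and Sharp showed that an α-approximation for a packing problem yields an $\alpha/\mathcal H_k$-approximation for its $k$-level max sum incremental version, where $\mathcal H_k$ is the $k$th harmonic number. They also showed that $1/\mathcal H_k$ is the best possible factor for integral flows in directed networks, unless P = NP. Their algorithm has a very short analysis, but their hardness proof uses a matrix of interlinked gadgets and a lemma adapted from an earlier paper. We give a simpler, self-contained hardness proof with the same bound. It reduces directly from 3-SAT, places $k$ separate networks in series, and is verified by inspecting one cut.

**Keywords:** incremental problems, network flow, disjoint paths, hardness of approximation

## 1 Introduction

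In an incremental problem the constraints loosen over $k$ time steps, called levels, and whatever is chosen at one level must be kept at all later ones. The *max sum* objective adds up the values of the $k$ solutions.

For example, suppose a network gains links over time, and a route can never be changed once it is in use. A route opened early earns value at many levels, but it may obstruct routes that become possible later. A crude way around this conflict is to wait until one well-chosen level, send a maximum flow then, and add nothing afterwards.

The central result of Hartline and Sharp [1, Theorems 3 and 4] has two parts. First, this strategy loses at most a factor $\mathcal H_k=1+\frac12+\dots+\frac1k$, for any packing problem. Second, for integral directed flow it is NP-hard to guarantee more. The difficulty lies in the second part.

**Our Results.** We give a new proof of the second part at full strength (Theorem 2). It covers every $k\ge2$ and every factor $\beta>1/\mathcal H_k$, uses only capacities 0 and 1, and allows $k$ to grow with the input. For completeness we also include the first part (Theorem 1), with the short argument of [1] unchanged. The separate results of [1] on matching and on the max ratio objective are not treated here.

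The hardness proof in [1] builds a matrix of clause and variable components, with links between columns belonging to different levels. The behavior of the links is supplied by Lemma 1 of that paper, which is stated without proof as an extension of results in [2].

We use neither the matrix nor that lemma. Each level gets its own two-terminal network, called a *gate*, and consecutive gates share only a terminal. The proof then rests on two observations.

- In a series composition all flow crosses every gate, so it suffices to examine the gate of the first level that carries flow.
- If the formula is unsatisfiable, a single early path fills an entire layer of that gate, and the edges that bypass this layer can be counted directly.

The only outside facts needed are the NP-hardness of 3-SAT [3] and path decomposition of integral flows. Section 2 fixes the model and Section 3 contains the proofs.

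**Related Work.** The proof in [1] is the only earlier proof of the threshold that we know. From it we keep the target flow values $\lfloor N/(k-\ell+1)\rfloor$, the plan of making any early flow limit all later flow, and the closing arithmetic. Encoding 3-SAT by edges that appear at two different times is due to Hartline and Sharp [2], as summarized in [1]. There the clause component appears first, whereas in our gate the assignment is chosen first.

The gate also borrows two classical devices. A chain with two parallel paths per variable goes back to Even, Itai and Shamir [4]. See Bang-Jensen and Simonsen [5] for a version in which a path must miss a node of every clause. Completely joined layers of literals appear in the forbidden pairs reduction of Gabow, Maheshwari and Osterweil [6]. What we add is the way these are combined into a gate with an arbitrarily large gap, and the series composition.

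Other incremental models let the algorithm choose which edge to build [7] or which element to add [8, 9] at each step. We do not use results about them.

## 2 Preliminaries

**Single-Level Problems.** A *packing problem* $\Pi$ specifies a ground set $X$, a nonempty family $\mathcal F\subseteq2^X$ closed under taking subsets, and a valuation $v$ with $v(\emptyset)=0$. Let $\mathrm{opt}(\mathcal F)=\max_{S\in\mathcal F}v(S)$. An *α-approximation* finds, in polynomial time, a feasible solution of value at least α times the optimum.

**Incremental Problems.** An instance of $\Pi^k$ has feasible families $\mathcal F_1\subseteq\dots\subseteq\mathcal F_k$. The max sum problem asks for a chain $S_1\subseteq\dots\subseteq S_k$, with $S_\ell\in\mathcal F_\ell$, that maximizes $\sum_\ell v(S_\ell)$.

### 2.1 Maximum Flow

An instance of *max sum incremental flow* is a directed graph with a source, a sink and capacities $c_1\le\dots\le c_k$. A solution is a sequence of integral flows $f_1\le\dots\le f_k$ with $f_\ell\le c_\ell$, all inequalities holding edge by edge. Its value is $\sum_\ell|f_\ell|$, where $|f|$ denotes the value of the flow $f$. Integrality is part of the model of [1], whose elements are unit flow paths. Without it the problem would be a linear program.

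We use path decomposition in the following form: the support of a 0/1 flow of value $q$ contains $q$ edge-disjoint paths from source to sink.

## 3 The Max Sum Objective

We begin with the algorithm.

**Theorem 1.** [1] *An α-approximation for a packing problem $\Pi$ yields an $\alpha/\mathcal H_k$-approximation for the max sum problem $\Pi^k$.*

*Proof.* Let $A_\ell$ be the output of the given algorithm on $\mathcal F_\ell$. The chain that is empty before level $\ell$ and equals $A_\ell$ from then on has value $(k-\ell+1)\,v(A_\ell)$. Return the best of these $k$ chains, and call its value $W$. Every feasible chain has value at most

$$\sum_{\ell=1}^k\mathrm{opt}(\mathcal F_\ell)\le\sum_{\ell=1}^k\frac{v(A_\ell)}{\alpha}\le\sum_{\ell=1}^k\frac{W}{\alpha(k-\ell+1)}=\frac{\mathcal H_k}{\alpha}\,W.\qquad\square$$

For flow we may take $\alpha=1$. To show that the resulting factor is optimal we first build the gate. Each of its edges is marked *early* or *late*, and a path is *early* if all its edges are.

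**Lemma 1.** *Given a 3-CNF formula $\phi$ and integers $1\le a\le N$, one can construct, in time polynomial in $|\phi|$ and $N$, a directed graph $G(a,N)$ with early and late edges, a source $s$ with no incoming edges, and a sink $t$ with no outgoing edges, such that:*

*(i) If $\phi$ is satisfiable, there are $N$ edge-disjoint $s$-$t$ paths, of which $a$ are early.*

*(ii) If $\phi$ is unsatisfiable, every family of edge-disjoint $s$-$t$ paths that includes an early path has at most $a$ members.*

*Proof.* It is enough to prove the lemma for internally node-disjoint paths. The edge-disjoint form then follows by the usual splitting: replace each node $u\ne s,t$ by an early edge $u^-\to u^+$, with the old edges entering at $u^-$ and leaving from $u^+$.

*Construction.* Let $\phi$ have variables $x_1,\dots,x_n$ and $m$ clauses. A *block* has a row of $m$ *layers*, one for each clause. For each literal $\lambda$ of a clause, its layer contains $N$ nodes labeled $\lambda$.

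The block also has *junction* nodes $y_0,\dots,y_n$, which belong to no layer. For each $i$ and each $\lambda\in\{x_i,\neg x_i\}$, add a path of early edges, the *thread* of $\lambda$. It starts at $y_{i-1}$, visits all nodes of the block labeled $\lambda$ **in order from the last layer to the first**, and ends at $y_i$. The order within a layer is arbitrary. Figure 1 shows an example.

Place $a$ disjoint blocks one after another, so that their layers form a row $L_1,\dots,L_{am}$. Put $L_0=\{s\}$ and $L_{am+1}=\{t\}$. Add a late edge from every node of $L_j$ to every node of $L_{j+1}$, for $0\le j\le am$. Finally, give each block an early *entrance* edge $s\to y_0$ and an early *exit* edge $y_n\to t$.

```
late edges:    ... ==> { x1, x2 } ==> { ¬x1, x2' } ==> ...

early edges:   s -> y0 ->  x1 -> y1 -> x2' -> x2 -> y2 -> t
                    y0 -> ¬x1 -> y1 --------------> y2
```

**Fig. 1.** A block for $(x_1\vee x_2)\wedge(\neg x_1\vee x_2)$ with $N=1$. Repeated names denote the same node, and x2' is the node labeled $x_2$ in the second layer.

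A labeled node has only one outgoing early edge. Hence an early $s$-$t$ path enters one block, follows one thread for each variable, and exits. Read the chosen threads as the *false* literals of an assignment. The early $s$-$t$ paths are then exactly the paths $P(b,\tau)$, one for each block $b$ and assignment $\tau$. The internal nodes of $P(b,\tau)$ are all the junctions of block $b$ and all the nodes of block $b$ whose labels are false under $\tau$.

*Part (i).* Let $\tau$ satisfy $\phi$, and take the $a$ disjoint early paths $P(1,\tau),\dots,P(a,\tau)$. Each of $L_1,\dots,L_{am}$ has at least $N$ nodes with a true label, and these are unused. Consecutive layers are completely joined, so the late edges supply $N-a$ further disjoint paths.

*Part (ii).* Suppose the family includes $P=P(b,\tau)$. Some clause is false under $\tau$, so $P$ contains an entire layer $L$ of block $b$, as well as all junctions of that block. Delete the internal nodes of $P$. Let $S$ consist of $s$, blocks $1,\dots,b-1$, and the surviving nodes in the layers of block $b$ that precede $L$. Then $t\notin S$. We check which surviving edges leave $S$.

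- No late edge does, since it advances by just one layer and $L$ has been deleted.
- No thread edge does. In a block before $b$, it stays inside its block. In block $b$, it joins two labeled nodes, so it does not lead to a later layer.
- Among entrances and exits, only the exits of the $b-1$ blocks before $b$ and the entrances of the $a-b$ blocks after $b$ do.

Every other path of the family must use one of these $a-1$ edges. So the family has at most $a$ members. $\square$

**Theorem 2.** [1] *For every $k\ge2$ and $\beta>1/\mathcal H_k$, it is NP-hard to β-approximate $k$-level max sum incremental flow (directed and integral), even with all capacities in $\{0,1\}$. For $\beta=1/(\mathcal H_k-\epsilon)$, the reduction takes time polynomial in the formula size, $k$ and $1/\epsilon$. Thus $k$ and $1/\epsilon$ may be fixed or may grow polynomially.*

*Proof.* Write $\beta=1/(\mathcal H_k-\epsilon)$ with $\epsilon>0$, and set

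$$N=k\lceil1/\epsilon\rceil,\qquad a_\ell=\left\lfloor\frac{N}{k-\ell+1}\right\rfloor\quad(1\le\ell\le k).$$

Then $1\le a_1\le\dots\le a_k=N$. Given a 3-CNF formula $\phi$, build the gates $G_\ell=G(a_\ell,N)$ and join them in series, identifying the sink of $G_\ell$ with the source of $G_{\ell+1}$. The network's source is that of $G_1$, and its sink is that of $G_k$. Early edges have capacity 1 at every level. The late edges of $G_\ell$ have capacity 0 at levels $1,\dots,\ell$ and capacity 1 afterwards. This construction meets the stated time bound.

*Suppose $\phi$ is satisfiable.* In each gate, number the $N$ paths of Lemma 1(i) with the early ones first. Concatenating the $r$th paths of all the gates gives a path $Q_r$, and $Q_1,\dots,Q_N$ are edge-disjoint. Let $f_\ell$ send one unit along each of $Q_1,\dots,Q_{a_\ell}$, so that $f_1\le\dots\le f_k$.

The flow $f_\ell$ is feasible at level $\ell$. In a gate $G_j$ with $j<\ell$, every edge is available. In a gate $G_j$ with $j\ge\ell$, the flow uses only early paths, because $a_\ell\le a_j$. The optimum is therefore at least

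$$\sum_{\ell=1}^ka_\ell>N\mathcal H_k-k\ge N(\mathcal H_k-\epsilon)=N/\beta.$$

*Suppose $\phi$ is unsatisfiable.* Take any solution of positive value, and let $\ell$ be the first level with $|f_\ell|>0$. As the gates are in series, each $f_j$ restricts to a 0/1 flow of value $|f_j|$ across $G_\ell$. In particular, the support of $f_\ell$ contains a path $P$ across $G_\ell$. This path is early, since the late edges of $G_\ell$ still have capacity 0.

For $j\ge\ell$, the flow $f_j$ also uses every edge of $P$. Subtracting $P$ and decomposing the remainder gives $|f_j|-1$ further paths across $G_\ell$, edge-disjoint from $P$ and from each other. By Lemma 1(ii), $|f_j|\le a_\ell$. Hence

$$\sum_{j=1}^k|f_j|\le(k-\ell+1)\,a_\ell\le N.$$

A β-approximation thus returns a solution of value greater than $N$ if and only if $\phi$ is satisfiable. $\square$
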